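# The Convergence Rate of Prioritized Sweeping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prioritized sweeping, the form of value iteration that always backs up a state with the largest Bellman error. The algorithm is known to converge, and we determine how fast it does so in the worst case. With $n$ states, $A\ge2$ actions and effective horizon $H$, where $n\ge\max\{A,H^3\}$, reducing the Bellman error to an $\varepsilon$ fraction of its initial value takes

$$n\cdot A^{H\ln\min\{H,\ \log_A n\}\ \pm\ O(H)}\cdot\log(1/\varepsilon)$$

backups. The upper and lower bounds agree in the leading constant of the exponent, at every accuracy $\varepsilon\le 1/2$. We also determine the *cost of greediness*. If a schedule may choose any state whose error is within a factor $1+\alpha$ of the largest, then the best attainable guarantee is $\Theta(nH\alpha^{-1}\log(1/\varepsilon))$ backups, over a wide range of $\alpha$.

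## 1 Introduction

Value iteration is a basic method for planning in a Markov decision process (MDP); see [2, 13] for textbook treatments. It maintains an estimated value for each state and improves the estimates by *backups*, each of which replaces one estimate by its one-step lookahead. For discount factor $\gamma$ and effective horizon $H=1/(1-\gamma)$, it takes $O(H)$ sweeps over the states to halve the error.

Many backups in a sweep change almost nothing. Consider an agent that discovers a shortcut in a large maze: at first, only the states near the shortcut need attention. Prioritized sweeping [8, 11] exploits this by backing up the most urgent state first. We consider the standard priority given by the absolute Bellman error [1, 16], which is exactly the change that the backup would make.

Li and Littman [6] proved that prioritized sweeping converges, and explicitly left its convergence rate unaddressed. The usual analysis of asynchronous value iteration needs a bound on how long a state can wait for a backup. Prioritized sweeping offers no evident bound of this kind, because a few states whose values keep rising and falling can take all of its attention.

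**Our contributions:** We define the problem in Section 2. In Section 3 we give our main result, matching upper and lower bounds on the worst-case rate. With $D=\min\{H,\log_A n\}$, the number of backups per state needed for each halving of the error is $(\Theta(D))^{H\ln A}$.

The upper bound rests on an invariant: if a value rises and then falls, some value must undergo a strictly larger fall in the same period. This bounds the number of large oscillations in terms of the number of states. A second argument bounds the number of small oscillations in terms of the number of actions. The two arguments meet at oscillations of size $D$. For the lower bound, we construct an MDP that attains the resulting rate indefinitely.

In Section 4 we relax greediness by a tolerance $\alpha$. We give a meta-algorithm that halves the error in $O(nH/\alpha)$ backups, and show that no schedule with this tolerance does better. The proofs are in Section 5 and the Appendix. Section 6 discusses related work.

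## 2 The Model

### 2.1 The Planning Problem

An MDP has $n$ states, at most $A$ actions in each state, rewards $r(s,a)$, transition distributions $P_{sa}$, and discount factor $\gamma=1-1/H$. Its Bellman operator is

$$(TV)(s)=\max_a\big[r(s,a)+\gamma P_{sa}V\big],\qquad P_{sa}V=\sum_{s'}P_{sa}(s')V(s').$$

This operator is monotone and is a $\gamma$-contraction in the maximum norm $\|\cdot\|$. Its fixed point is $V^*$.

A *schedule* starts from a vector $V_0$. At time $t\ge1$ it chooses a state $s_t$, sets $V_t(s_t)=(TV_{t-1})(s_t)$, and leaves the other values unchanged. The vector of *Bellman errors* is $\delta_t=TV_t-V_t$, and we write $\theta_t=\|\delta_t\|$. By contraction, $\|V_0-V^*\|\le H\theta_0$, and no backup increases the distance to $V^*$. Hence

$$\|V_t-V^*\|\le H\theta_0\quad\text{for all }t.\tag{1}$$

### 2.2 Notion of Greediness

**Definition 1.** Given a tolerance $\alpha\ge0$, a schedule is *$\alpha$-greedy* if $|\delta_{t-1}(s_t)|\ge\theta_{t-1}/(1+\alpha)$ for all $t$. *Prioritized sweeping* is any $0$-greedy schedule.

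### 2.3 Notion of Rate

**Definition 2.** For $0<\varepsilon\le1/2$, the *$\varepsilon$-convergence time* of a run is the first $t$ with $\theta_t\le\varepsilon\theta_0$.

By (1), applied from that time on, all later iterates lie within $H\varepsilon\theta_0$ of $V^*$. Throughout, $A\ge2$, $H\ge8$, and

$$D=\min\{H,\log_A n\}.$$

## 3 The Rate of Prioritized Sweeping

The following two theorems are our main result.

**Theorem 1.** *Let $n\ge\max\{A,6H\}$. For every MDP, every $V_0$ and every way of breaking ties, the $\varepsilon$-convergence time of prioritized sweeping is at most*

$$n\,A^{H\ln D+8H}\,\lceil\log_2(1/\varepsilon)\rceil .$$

**Theorem 2.** *Let $n\ge\max\{A,H^3\}$. There are an MDP and a $V_0$ such that, for every $\varepsilon\le 1/2$ and every way of breaking ties, the $\varepsilon$-convergence time of prioritized sweeping is at least*

$$n\,A^{H\ln D-10H}\,\ln(1/\varepsilon).$$

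Both are proved in Section 5. They yield the following worst-case counts.

| Regime | Backups per state, per halving |
|---|---|
| $n\ge\max\{A^H,H^3\}$ | $A^{H\ln H\pm O(H)}$ |
| $A=2$ and $n=\lceil H^c\rceil$, for fixed $c\ge3$ | $2^{H\ln\ln H\pm O(H)}$ |
| $n=A^c\ge H^3$ and $H\ge c$, for fixed large $c$ | $n^{\Theta(H)}$ |

For fixed $A$ and $H$, the number of backups is thus linear in the number of states. However, the last row rules out every bound of the form $f(H)\,\mathrm{poly}(n,A)$.

The choice of $V_0$ in Theorem 2 is not essential. Adding $\gamma P_{sa}V_0-V_0(s)$ to each reward, as in reward shaping [9], and starting from zero leaves all Bellman errors unchanged. Rescaling then places the rewards in $[-1,1]$.

## 4 Cost of Greediness

We now ask what a small tolerance buys. The meta-algorithm below keeps moving values in the same direction for as long as its tolerance allows. It leaves all other decisions to an arbitrary rule $\mathsf{Select}$.

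> **Algorithm 1: Sticky-Sweep**
>
> **Input:** $V_0$, a tolerance $\alpha\in(0,1]$, and a rule $\mathsf{Select}$.
>
> Initialize $\sigma=+1$. For $t=1,2,\dots$:
> 1. Define $E_\sigma=\{s:\ \sigma\,\delta_{t-1}(s)\ge\theta_{t-1}/(1+\alpha)\}$.
> 2. If $E_\sigma$ is empty, replace $\sigma$ by $-\sigma$ and recompute $E_\sigma$.
> 3. Back up the state that $\mathsf{Select}$ chooses from $E_\sigma$.

**Theorem 3.** *For every rule $\mathsf{Select}$, Sticky-Sweep is $\alpha$-greedy and has $\varepsilon$-convergence time at most $24\,nH\alpha^{-1}\lceil\log_2(1/\varepsilon)\rceil$.*

**Theorem 4.** *Let $H\ge10^5$, $2^{-H}\le\alpha\le10^{-3}$ and $n\ge\alpha^{-1}H\ln H$. There are a two-action MDP and a $V_0$ on which every $\alpha$-greedy schedule has $\varepsilon$-convergence time $\Omega(nH\alpha^{-1}\log(1/\varepsilon))$, for every $\varepsilon\le1/2$.*

A constant tolerance therefore recovers the guarantee of value iteration. In the range of Theorem 4, a smaller tolerance costs a factor $\Theta(1/\alpha)$, even for a schedule that knows $V^*$. The proofs are in the Appendix.

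## 5 Proof of Theoretical Results

### Proof of Theorem 1

Since the run can be restarted from any iterate, it suffices to bound the time for one halving. Rescale so that $\theta_0=1$, and fix any $N$ with $\theta_t>1/2$ for all $t<N$. All times in this proof lie in $\{0,\dots,N\}$.

For an integer $j\ge1$, a *$j$-fall* consists of a state $s$ and times $t<t'$ with $V_t(s)-V_{t'}(s)\ge2H/j$. Let $F_j$ be the largest number of $j$-falls, of any states, whose intervals $(t,t']$ are pairwise disjoint. The following lemma is the main step.

**Lemma 1.** *For every $j\ge1$, we have $F_j+1\le(3jn)^j$.*

We first deduce the theorem. An *approximation* is a sequence $U_0,\dots,U_N$ with $\|U_t-V^*\|\le H$ for all $t$. Define

$$\operatorname{err}(U)=\max_t\|U_t-V_t\|,\qquad \operatorname{var}(U)=\max_s\sum_{t=1}^N|U_t(s)-U_{t-1}(s)|.$$

*Step 1: Some approximation has $\operatorname{err}(U)\le2D$ and $\operatorname{var}(U)\le4HA^{4H}$.*

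If $D=H$, take $U_t=V^*$ and use (1). Otherwise $D=\log_An$, and we let $j=\lceil H/D\rceil\le2H/D$. Set $U_0=V_0$. Reset $U_t(s)$ to $V_t(s)$ whenever $|V_t(s)-U_{t-1}(s)|\ge2H/j$, and otherwise keep $U_t(s)=U_{t-1}(s)$. Then $\operatorname{err}(U)\le2H/j\le2D$.

Each decrease of $U(s)$ ends a $j$-fall that starts at the previous reset, or at time $0$. So there are at most $F_j$ decreases, each of size at most $2H$. The total increase exceeds the total decrease by at most $2H$. Since $3j\le6H\le n$, Lemma 1 gives

$$\operatorname{var}(U)\le4H(F_j+1)\le4Hn^{2j}\le4Hn^{4H/D}=4HA^{4H}.$$

*Step 2: For every approximation $U$ there is an approximation $U'$ with*

$$\operatorname{err}(U')\le\gamma\operatorname{err}(U),\qquad \operatorname{var}(U')+2H\le A\,(\operatorname{var}(U)+2H).$$

Let $U'_0=V_0$, and obtain $U'_t$ from $U'_{t-1}$ by setting $U'_t(s_t)=(TU_{t-1})(s_t)$. By contraction, $U'$ is an approximation with the claimed error.

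The first backup of $s$ changes $U'(s)$ by at most $2H$. By the triangle inequality, its later backups change it by a total of at most

$$\sum_t|(TU_t)(s)-(TU_{t-1})(s)|\le\sum_a\sum_{s'}P_{sa}(s')\sum_t|U_t(s')-U_{t-1}(s')|\le A\operatorname{var}(U).$$

The claim follows because $A\ge2$.

*Step 3.* Apply Step 2 to the approximation from Step 1 a total of $k=\lceil H\ln(16D)\rceil$ times. The result has error at most $1/8$ and variation at most $6HA^{4H+k}$. Every backup of $s$ changes $V(s)$ by more than $1/2$, so it changes this approximation at $s$ by more than $1/4$. Each state is therefore backed up at most

$$24H\,A^{4H+k}\le A^{5H+k}\le A^{H\ln D+8H}$$

times, where both inequalities use $H\ge8$. ∎

*Proof of Lemma 1.* We begin with two observations. Let $\theta_t^{\pm}=\max_s\max\{0,\pm\delta_t(s)\}$.

**Observation 1.** Under any schedule, a backup that raises a value does not increase $\theta^-$, and a backup that lowers a value does not increase $\theta^+$. Under prioritized sweeping with $\theta_0=1$, we have $\theta_t^+\le1$ whenever backup $t$ lowers a value.

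*Proof.* If backup $t$ raises a value, then $TV_t\ge TV_{t-1}$. Hence $\delta_t(s)\ge\delta_{t-1}(s)$ for $s\ne s_t$, and $\delta_t(s_t)\ge0$. The other case is symmetric.

Prioritized sweeping raises a value only when $\theta^-\le\theta^+$, and lowers one only when $\theta^+\le\theta^-$. So $\min\{\theta^+_t,\theta^-_t\}$ never increases. If backup $t$ lowers a value, then $\theta_t^+\le\theta_{t-1}^+=\min\{\theta^+_{t-1},\theta^-_{t-1}\}\le1$. ∎

**Observation 2.** Let $q\le q'$ be times with $\theta_q^+\le1$, and let $G=\max_s\max_{q\le t\le q'}(V_q(s)-V_t(s))$. Then for all $s$ and all $q\le t\le t'\le q'$,

$$\big(V_t(s)-V_{t'}(s)\big)+\frac GH\big(V_t(s)-V_q(s)\big)\le G.\tag{2}$$

*Proof.* Note that $G\ge0$. We use induction on $t$. If $s$ is not backed up in $(q,t]$, then $V_t(s)=V_q(s)$, and (2) follows from the definition of $G$.

Otherwise, let $\ell$ and $\ell'$ be the last backups of $s$ up to times $t$ and $t'$, so that $q<\ell\le\ell'$. Let $a$ be a maximizing action in backup $\ell$. Then

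$$\begin{aligned}
V_t(s)&=r(s,a)+\gamma P_{sa}V_{\ell-1},\\
V_{t'}(s)&\ge r(s,a)+\gamma P_{sa}V_{\ell'-1},\\
V_q(s)&\ge r(s,a)+\gamma P_{sa}V_q-1,
\end{aligned}$$

where the last line uses $\theta_q^+\le1$. By the induction hypothesis for the times $\ell-1$ and $\ell'-1$, the left side of (2) is at most

$$\gamma P_{sa}\Big[(V_{\ell-1}-V_{\ell'-1})+\frac GH(V_{\ell-1}-V_q)\Big]+\frac GH\le\gamma G+\frac GH=G.\qquad∎$$

We now prove the lemma. Put $F_0=0$. Fix a state $s$ with $k$ disjoint $j$-falls $(t_1,t_1'],\dots,(t_k,t_k']$, listed in order. By shortening the falls, we may assume that each backup $t_i'$ lowers the value of $s$. Then $\theta^+_{t_i'}\le1$ by Observation 1. Each index $i<k$ is of one of two kinds.

*Case 1: $V_{t_{i+1}}(s)-V_{t_i'}(s)\ge H/j$.* Apply (2) with $q=t_i'$, $t=t_{i+1}$ and $t'=q'=t_{i+1}'$. It gives $2H/j+G/j\le G$, that is, $(j-1)G\ge2H$. Thus $j\ge2$, and some state has a $(j-1)$-fall inside $(t_i',t_{i+1}']$. These intervals are disjoint, so at most $F_{j-1}$ indices are of this kind.

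*Case 2: $V_{t_{i+1}}(s)-V_{t_i'}(s)<H/j$.* Then $V_{t_{i+1}}(s)<V_{t_i}(s)-H/j$. By (1), the value of $s$ stays in an interval of length $2H$. So fewer than $2j$ consecutive indices are of this kind.

It follows that $k\le2j(F_{j-1}+1)$. Summing over the states gives $F_j+1\le3jn\,(F_{j-1}+1)$, and the lemma follows by induction. ∎

### Proof of Theorem 2

We prescribe the values as functions of a real parameter $\tau$, called the *clock*. We then build an MDP that forces prioritized sweeping to follow the prescription.

A *circuit* is an MDP with zero rewards and an absorbing state $\bot$ of value $0$. For every other state $s$, we specify $(TV)(s)$ as a maximum of at most $A$ linear forms in $V$, each with nonnegative weights summing to at most $\gamma$. The unused probability goes to $\bot$, which we ignore from now on. The states appearing in these forms are the *successors* of $s$.

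The *wave* $W(\rho,u,h;g^+,g^-)$ has period $\rho$, phase $u$, width $h\in(0,\rho)$ and gains $g^\pm>0$. It is the right-continuous step function on $\mathbb R$ that jumps

- up to the value $g^+e^{-\tau}$ at each $\tau\in u+\rho\mathbb Z$, and
- down to the value $-g^-e^{-\tau}$ at each $\tau\in u+h+\rho\mathbb Z$.

The sizes of these jumps are, respectively,

$$(g^++g^-e^{\rho-h})\,e^{-\tau}\qquad\text{and}\qquad(g^-+g^+e^{h})\,e^{-\tau}.\tag{3}$$

Each state $s$ will *carry* a wave $v_s$. We write $v(\tau)$ for the vector of their values and $v(\tau-)$ for its left limit.

**Definition 3.** A state $s$ is *synchronized* if the following hold for every $\tau$.

- **(S1)** At most one successor of $s$ jumps at $\tau$.
- **(S2)** $|(Tv(\tau))(s)-v_s(\tau)|<e^{-\tau}$.
- **(S3)** If $s$ jumps at $\tau$, then $v_s(\tau)=(Tv(\tau))(s)$ and the jump has size at least $e^{-\tau}$.
- **(S4)** If a successor of $s$ jumps at $\tau$, then $|(Tv(\tau-))(s)-v_s(\tau-)|\le\frac34e^{-\tau}$.

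A circuit is *synchronized* if all its states are, and no cycle of the successor graph consists of states that jump at a common time.

Let $\tau$ be a jump time, let $J$ be the set of states that jump at $\tau$, and let $\tau'$ be the next jump time of any state. A *$\tau$-configuration* is a vector that equals $v(\tau)$ on a set $J'\subsetneq J$ and equals $v(\tau-)$ elsewhere, where no state of $J'$ has a successor in $J\setminus J'$. A state is *ready* if it lies in $J\setminus J'$ and has no successor there. Note that $v(\tau)$ is a $\tau'$-configuration.

**Lemma 2.** *In a $\tau$-configuration of a synchronized circuit, some state is ready. Every ready state has absolute Bellman error at least $e^{-\tau}$, and backing it up yields another $\tau$-configuration or $v(\tau)$. Every other state has absolute error at most $\max\{\frac34e^{-\tau},e^{-\tau'}\}$.*

**Lemma 3.** *Let $0<M\le H/1000$, let $d\ge1$ and $1\le K\le H$ be integers, and put $m=A^d$. Suppose that*

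$$\Gamma:=M\gamma^{Kd}\exp\Big(-\frac MH\Big(17+85\sum_{k=0}^{K-1}\gamma^{kd}\Big)\Big)\ge4 .$$

*Then there is a synchronized circuit with at most $10KmH\ln H$ states in which some state $x$ carries a wave of period $\rho_*=51M/(Hm^K)$ with both gains in $[\Gamma/2,M]$. All jump times in the circuit are multiples of $\rho_*/12$.*

We first deduce the theorem. Suppose $D\le e^{10}$. Take $n$ states with zero-reward self-loops and initial value $1$. Each needs at least $\ln(1/\varepsilon)/\ln(1/\gamma)\ge\ln(1/\varepsilon)$ backups, which suffices.

Now let $D>e^{10}$, and choose

$$d=\lfloor D/10\rfloor,\qquad M=d/100,\qquad K=\Big\lfloor\frac{(H-1)\ln(M/11)}{d}\Big\rfloor .$$

Then $M\le H/1000$ and $1\le K\le H$. Since $\ln(1/\gamma)\le1/(H-1)$, we have $M\gamma^{Kd}\ge11$. Since $\sum_k\gamma^{kd}\le H/d+1$, the exponential factor in $\Gamma$ is at least $\exp(-0.85-102M/H)\ge1/e$. Thus $\Gamma\ge11/e>4$, and Lemma 3 applies. Also $M\ge D/1100$, so

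$$Kd\ge(H-1)(\ln D-9.41)-H/10\ge H\ln D-10H.$$

The circuit has at most $10n^{1/10}H^2\ln H\le n/2-1$ states, because $n\ge H^3$ and $H>e^{10}$. Complete it to $n$ states by adding at least $n/2$ states $f$ with $(TV)(f)=\gamma V(x)$. These carry $\gamma v_x$, have zero error in every $v(\tau)$, and are synchronized by (3).

Start from $V_0=v(0)$, so that $\theta_0<1$ by (S2). By Lemma 2, prioritized sweeping only ever chooses ready states. It therefore performs all the jumps after clock $0$ in chronological order, using one backup for each. Before any jump at a clock $\tau\le\ln(1/\varepsilon)$, the error is at least $e^{-\tau}>\varepsilon\theta_0$. Counting only the added states, the $\varepsilon$-convergence time is at least

$$\frac n2\cdot2\Big\lfloor\frac{\ln(1/\varepsilon)}{\rho_*}\Big\rfloor\ge n\,m^K\ln(1/\varepsilon)\ge n\,A^{H\ln D-10H}\ln(1/\varepsilon).\qquad∎$$

*Proof of Lemma 2.* A ready state exists because $J\setminus J'$ is nonempty and contains no cycle.

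Suppose $s$ has a successor in $J\setminus J'$. Then $s\notin J'$, and by (S1), $s$ and all its successors have their values from $v(\tau-)$. So (S4) bounds the error of $s$.

Otherwise, all successors of $s$ have their values from $v(\tau)$. If $s\in J\setminus J'$, then $s$ is ready, and (S3) gives both claims about it. If not, $s$ has the value $v_s(\tau)$. Since $v$ is constant on $[\tau,\tau')$, (S2) bounds its error by $e^{-\tau'}$. ∎

*Proof of Lemma 3.* We use two components. The first multiplies the frequency of a wave, and the second moves its jumps.

**Observation 3 (merger).** Suppose that states $x_0,\dots,x_{A-1}$ carry the waves $W(\rho,u+i\rho/A,h;g^+,g^-)$ for $i=0,\dots,A-1$, where $h<\rho/A$ and $\gamma(g^++g^-)\ge1$. Then a state $y$ with $(TV)(y)=\gamma\max_iV(x_i)$, carrying $W(\rho/A,u,h;\gamma g^+,\gamma g^-)$, is synchronized.

*Proof.* The inputs are positive on disjoint intervals and never jump together. When all are negative, the largest is the one that fell most recently. So the maximum is always the input that jumped last, and $y$ has zero error in every $v(\tau)$. Its jumps are large enough by (3). ∎

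**Observation 4 (retimer).** Suppose that $x$ carries $W(\rho,u,h;g^+,g^-)$, where $\rho\le1/2$ and $g^-\le g^+\le H/16$. Let $W'=W(\rho,u',h';\hat g^+,\hat g^-)$ satisfy $\hat g^\pm\ge2$ and

$$u<u'<u+h<u'+h'<u+\rho.\tag{4}$$

Put $\eta=17g^+/H$ and $\zeta=H^{-2}$, and assume one of the following:

- **(a)** $h=h'=\rho/2$, $u'=u+\eta$, and all four gains are equal.
- **(b)** $h'\le\rho/3$, $g^+e^\rho\le2g^-$, $\hat g^+=e^{-\eta}g^+$, and $\hat g^-=e^{-\eta-\rho-\zeta}g^-$.

Then we can add synchronized two-action states $z_0,\dots,z_L$, with $L=\lceil8g^+\ln(2H^2)\rceil$, such that $z_L$ carries $W'$ and every $z_j$ has the jump times of $W'$.

*Proof.* The state $z_0$ waits until $e^{-\tau}$ has dropped to the size of its error. Its jump then releases $z_1,\dots,z_L$ in turn, and they restore the amplitude.

Let $w=1-1/(8g^+)$, so that $w^L\le\zeta/2$. Define

$$g_0^+=\frac{e^{\rho-h'}-1}{e^\rho-1},\qquad g_0^-=\frac{e^{h'}-1}{e^\rho-1},\qquad g_\infty^\pm=\frac{\hat g^\pm-w^Lg_0^\pm}{1-w^L},\qquad g_j^\pm=w^jg_0^\pm+(1-w^j)g_\infty^\pm .$$

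Then $0<g_0^\pm<1$ and $\hat g^\pm\le g_\infty^\pm\le e^\zeta\hat g^\pm$. Also $g_j^\pm\ge g_0^\pm$ and $g_L^\pm=\hat g^\pm$.

Let $z_j$ carry $W(\rho,u',h';g_j^+,g_j^-)$. Substituting into (3) shows that every jump of $z_0$ at a clock $\tau$ has size exactly $e^{-\tau}$. The jumps of the other $z_j$ are at least as large.

Put $\bar g^+=g^+e^{u'-u}$ and $\bar g^-=g^-e^{u'+h'-u-h}$. When $W'$ jumps up at $\tau$, we have $v_x(\tau)=\bar g^+e^{-\tau}$. When it jumps down, we have $v_x(\tau)=-\bar g^-e^{-\tau}$. Define the weights $\kappa_0^\pm=g_0^\pm/\bar g^\pm$ and $\kappa^\pm=(1-w)g_\infty^\pm/\bar g^\pm$, and set

$$\begin{aligned}
(TV)(z_0)&=\max\{\kappa_0^+V(x),\ \kappa_0^-V(x)\},\\
(TV)(z_j)&=\max\{\kappa^+V(x),\ \kappa^-V(x)\}+wV(z_{j-1})\qquad(1\le j\le L).
\end{aligned}$$

*The weights are admissible.* We have $\kappa_0^-\le\kappa_0^+$ and $\kappa^-\le\kappa^+$. In case (a) both are equalities. In case (b) they follow from

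$$\frac{\bar g^+}{\bar g^-}\le\frac{g^+e^\rho}{g^-}\le2\le\frac{g_0^+}{g_0^-},\qquad\quad
\frac{g_\infty^-}{\bar g^-}\le\frac{e^\zeta\hat g^-}{g^-}=e^{-\eta-\rho}\le\frac{g_\infty^+}{\bar g^+},$$

where $g_0^+\ge2g_0^-$ holds because $\rho-h'\ge2h'$. In both cases $\kappa_0^+\le1/2\le\gamma$, and

$$g_\infty^+/\bar g^+\le e^{\zeta-\eta}\le e^{-16g^+/H}\le1-8g^+/H.$$

Hence $\kappa^++w\le1-1/H=\gamma$.

*The states are synchronized.* By (4), the jumps of $x$ strictly alternate with those of $W'$, which gives (S1). The maxima select the weight with superscript $+$ when $V(x)>0$, and the other weight when $V(x)<0$. So (S3) follows from the identities

$$g_0^\pm=\kappa_0^\pm\bar g^\pm,\qquad g_j^\pm=\kappa^\pm\bar g^\pm+wg_{j-1}^\pm .$$

After a jump of $W'$, the errors of all the $z_j$ stay zero until the next jump of $x$, say at $\tau_0$. Let $\tau_1<\tau_0+\rho$ be the following jump of $W'$. On $[\tau_0,\tau_1)$, the absolute error of $z_0$ equals the size of its coming jump, which is $e^{-\tau_1}$. For $j\ge1$, the absolute error of $z_j$ is at most $\kappa^+$ times the jump of $x$. By (3), this is at most

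$$\frac1{8g^+}\cdot2g^+e^{\rho}e^{-\tau_0}\le\frac{e^{2\rho}}4e^{-\tau_1}\le\frac34e^{-\tau_1}.$$

These bounds give (S2). They also give (S4), since the only successor of $z_0$ is $x$. ∎

We now assemble the circuit. Let $\rho_0=51M/H\le0.051$.

*The source.* Connect three retimers of type (a) in a ring, each reading the last state of the previous one. The input of the first is $W(\rho_0,0,\rho_0/2;M,M)$. Each adds $\eta=\rho_0/3$ to the phase, so the output of the third is indeed the input of the first. Attach one retimer of type (b), which converts this wave to phase $\rho_0/3$ and width $\rho_0/3$.

*A stage.* Given a wave of period $\rho$ and width $\rho/3$, attach $m$ branches, each made of five retimers of type (b). In branch $i\in\{1,\dots,m\}$:

- Each of the first four keeps the width and adds $i\rho/(4m)$ to the phase.
- The fifth changes the width to $\rho/(3m)$ and adds $\rho/3-\rho/(6m)$ to the phase.

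Condition (4) holds each time. The $m$ outputs have identical gains, and their phases are spaced $\rho/m$ apart.

Group these outputs by $i$ modulo $m/A$, and apply a merger to each group. This gives $m/A$ equally spaced waves of period $\rho/A$. After $d$ such layers, a single wave remains, with period $\rho/m$ and width $\rho/(3m)$.

Place $K$ stages in series after the source, and let $x$ be the final output. Its period is $\rho_0/m^K=\rho_*$. Every phase, width and period in the circuit is a multiple of $\rho_*/12$.

*The gains.* Follow any path from the ring to $x$. A merger multiplies both gains by $\gamma$. A retimer decreases $\ln g^+$ by $17g^+/H$, and $g^+\le M\gamma^{kd}$ throughout stage $k+1$. So the output of every component satisfies $\Gamma\le g^+\le M$.

Each retimer also increases $\ln(g^+/g^-)$ by $\rho+\zeta$. At the input and output of every component, therefore,

$$0\le\ln(g^+/g^-)\le11\rho_0+(5K+1)\zeta<\ln2-\rho_0 .$$

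Thus $g^+e^\rho\le2g^-$ and $g^-\ge\Gamma/2\ge2$, and all hypotheses of Observations 3 and 4 hold.

Every cycle contains both a state of some retimer and the input of that retimer, and these never jump together. So the circuit is synchronized. It has $4+5Km$ retimers with at most $H\ln H$ states each, and fewer than $Km$ mergers. This gives the bound on its size. ∎

## 6 Related Work

Prioritized sweeping was introduced by Moore and Atkeson [8] and by Peng and Williams [11]. Later work developed other priorities, orderings and backups [1, 7, 12, 15, 16]. Rates for asynchronous value iteration are known when every state is visited within a bounded period [2], or is sampled with a fixed positive probability [14]. Neither assumption is available for prioritized sweeping.

Choosing the largest residual is also the basis of Gauss–Southwell coordinate descent [10] and of residual belief propagation [3]. The analysis in [10] relies on an objective function that every update decreases. The rate bounds in [3] concern round-robin schedules.

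**Comparison with Li and Littman [6]:** This is the closest earlier work. It proves asymptotic convergence of prioritized sweeping and its variants, without a rate. Theorem 1 supplies a rate for the Bellman-error priority on general MDPs, and Theorem 2 shows that this rate is optimal up to the $O(H)$ term in the exponent.

**Comparison with lower bounds for other algorithms:** Johnson [5] showed that Dijkstra's rule can take exponential time with negative edge lengths, and Fearnley [4] showed the same for policy iteration. Policy iteration is nevertheless polynomial in $n$, $A$ and $H$ [17]. Prioritized sweeping is not, and its slow rate persists as $\varepsilon\to0$ on a single MDP.

## 7 Discussion and Future Work

We have determined the worst-case rate of prioritized sweeping jointly in the number of states, the number of actions, the horizon and the accuracy. The slow runs alternate very often between raising and lowering values. A tolerance that limits these alternations restores the guarantee of value iteration.

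Our constants are not optimized, and Theorem 2 is informative only for large $D$. The $O(H)$ term in the exponent and the exact rate for $n<H^3$ remain to be found. Our bounds concern exact Bellman errors in general MDPs. It would be interesting to obtain matching bounds for deterministic MDPs, and for the cheaper surrogate priority used in [8].

## Appendix: Omitted Proofs

### Proof of Theorem 3

A state with the largest absolute error belongs to $E_{+1}$ or to $E_{-1}$. So the algorithm is well defined and $\alpha$-greedy.

Rescale so that $\theta_0=1$, and consider the backups made before the error first becomes at most $1/2$. Divide them into maximal blocks with the same sign $\sigma$. Let $b_j>1/2$ be the value of $\theta$ at the start of block $j$.

By Observation 1, the largest error of sign $-\sigma$ does not grow during a block of sign $\sigma$. When the next block begins, the largest absolute error has sign $-\sigma$. Hence $b_2\le1$.

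For $j\ge2$, block $j$ starts because $E_{-\sigma}$ is empty. At that moment all errors of sign $-\sigma$ are below $b_j/(1+\alpha)$ in absolute value, so $b_{j+1}\le b_j/(1+\alpha)$. Since $(1+\alpha)^{1/\alpha}\ge2$, there are at most $2+1/\alpha\le3/\alpha$ blocks.

Within a block, all values move in one direction, in steps larger than $1/4$. By (1), each state is backed up at most $8H$ times in the block. One halving therefore takes at most $24nH/\alpha$ backups. The argument does not depend on the initial sign, so it applies to every halving. ∎

### Proof of Theorem 4

Apply Lemma 3 with $A=2$, $K=1$ and $M=H/1000$. Choose $d$ so that $\rho_*=0.051\cdot2^{-d}$ lies in $(12\alpha,24\alpha]$. Then $1\le d\le H$ and

$$\Gamma\ge M\gamma^He^{-0.102}\ge0.3M\ge30.$$

The circuit has at most $n/2-1$ states. Let $g\in[0.3M,2M]$ be the sum of the gains of $x$, and put $\beta=12/g$, so that $2/H\le\beta\le1/2$.

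Complete the MDP with at least $n/2$ *followers* $f$, defined by

$$(TV)(f)=(1-\beta)V(f)+\tfrac\beta2V(x).$$

The total weight is $1-\beta/2\le\gamma$. No other state depends on a follower, and a backup of a follower multiplies its error by $1-\beta$. Start the circuit at $v(0)$ and each follower at $v_x(0)/2$. Then $\theta_0<1$.

Distinct jump times differ by at least $\rho_*/12>\alpha$. By Lemma 2, in a $\tau$-configuration some state has absolute error at least $e^{-\tau}$, while every circuit state that is not ready has absolute error below $e^{-\tau}/(1+\alpha)$. An $\alpha$-greedy schedule can therefore back up only ready states and followers. The circuit performs its jumps in order, and the run cannot converge before all jumps with $\tau\le\ln(1/\varepsilon)$ are complete.

Consider the first circuit backup at a jump time $\tau$. By (S2), the chosen state has absolute error at most $e^{-\tau}$. Since the schedule is $\alpha$-greedy, every follower then has absolute error at most $2e^{-\tau}$.

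If $x$ jumps at $\tau$, then by (3) its jump changes each follower's error by at least $\beta ge^{-\tau}/2=6e^{-\tau}$. The absolute error thus becomes at least $4e^{-\tau}$. It must return to at most $2e^{-\tau}$ before the first circuit backup at the next jump time. Each follower therefore receives at least

$$\frac{\ln2}{-\ln(1-\beta)}\ge\frac{\ln 2}{2\beta}=\Omega(H)$$

backups in between.

For all but the last jump of $x$ in $(0,\ln(1/\varepsilon)]$, these backups precede convergence. The number of such jumps is at least $2\lfloor\ln(1/\varepsilon)/(24\alpha)\rfloor-1$. Summing over the followers gives $\Omega(nH\alpha^{-1}\log(1/\varepsilon))$ backups. ∎
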